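\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\title{A one-count proof of the eigenvalue bounds\\ for absolute value preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a real nonsingular symmetric indefinite matrix, and let $T$ be a symmetric positive definite (SPD) preconditioner. A theorem of Vecharynski and Knyazev encloses each eigenvalue of $TA$, up to sign, between two eigenvalues of $T|A|$. We prove this theorem in full by a single dimension count. If $A$ has $p$ negative eigenvalues, then $TA$ and $T|A|$ agree on a subspace of codimension $p$, so an interval loses at most $p$ eigenvalues when $T|A|$ is replaced by $TA$. Applied to $A$ and $-A$, this one fact gives the upper bounds, the lower bounds, and the inertia of $TA$. The proof needs no min-max principle, no inequality between $A$ and $|A|$, and no inverted eigenvalue problem. The only result that it quotes is the spectral theorem.
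\end{abstract}

\noindent\textbf{Key words.} Preconditioning, symmetric indefinite system, matrix absolute value, eigenvalue interlacing, low-rank perturbation

\smallskip
\noindent\textbf{AMS subject classifications.} 15A18, 15A42, 65F08

\section{Introduction}\label{sec:intro}

Saddle point problems~\cite{BGL} and discrete Helmholtz equations are familiar sources of linear systems $Ax=b$ in which $A$ is real, nonsingular, symmetric, and indefinite. When such a system is large, it is often solved by MINRES~\cite{PS} with a symmetric positive definite (SPD) preconditioner $T$. The standard convergence estimates then depend only on the spectrum of $TA$, which one therefore wishes to locate.

Write $A=V\Lambda V^*$ with $V$ orthogonal and $\Lambda$ diagonal, and set $|A|=V|\Lambda|V^*$. In \emph{absolute value} (AV) preconditioning, proposed by Vecharynski and Knyazev~\cite{VK}, $T$ is chosen to approximate $|A|^{-1}$. The strategy is justified by~\cite[Theorem~2.3]{VK}, which bounds every eigenvalue of $TA$ from both sides in terms of the eigenvalues of $T|A|$, for any SPD $T$. That theorem is our subject.

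The proof in~\cite{VK} has two stages. In the first, the inequalities $-|A|\le A\le |A|$ and the Courant--Fischer theorem keep the eigenvalues of $TA$ away from infinity. In the second, the argument is repeated for $A^{-1}$, $|A|^{-1}$, and $T^{-1}$, and the reciprocal eigenvalues are reordered, to keep them away from zero. Bhatia and Jain~\cite[Theorem~11]{BJ} also use a comparison followed by an inversion to prove the corresponding bounds for symplectic eigenvalues.

The inversion can be avoided by quoting Weyl's inequalities~\cite[Section~4.3]{HJ}. The matrix $|A|-A$ is positive semidefinite, and its rank is the number $p$ of negative eigenvalues of $A$. Monotonicity then bounds the positive eigenvalues of $TA$ from above, and low-rank interlacing bounds them from below. This is the shortest alternative that we know. Written out in full, it still consists of two comparisons, one using the sign of $|A|-A$ and the other its rank, each with its own choice of subspaces.

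We show that the comparison by sign is unnecessary. It suffices to count eigenvalues in \emph{bounded intervals}, rather than on half-lines. By the rank alone, an interval loses at most $p$ eigenvalues in the passage from $T|A|$ to $TA$. The loss is used up by the $p$ eigenvalues that become negative, and the bounds on both sides follow. Thus the whole theorem comes from one test vector and one line of estimates.

Let us be clear about what is borrowed. The counting statement is a finite-dimensional case of a classical theorem on finite-rank perturbations~\cite[\S9.3, Theorem~3]{BS}, and the four-sentence midpoint argument by which we prove it is the standard one. Behrndt, M\"ows, and Trunk~\cite{BMT} use that theorem as one step in comparing an indefinite Sturm--Liouville operator with its definite counterpart. Replacing min-max principles by intersections of subspaces is also an old idea; see~\cite{IIM,Parlett}. The low-rank form of $|A|-A$ appears in~\cite{VK}, where it serves the multigrid analysis. Our contribution is the observation that this count by itself yields the entire theorem.

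The proof and two consequences are given in Section~\ref{sec:bounds}. Section~\ref{sec:sharp} shows that the bounds are attained, and Section~\ref{sec:concl} contains our conclusions.

\section{Eigenvalue bounds for AV preconditioning}\label{sec:bounds}

Orthogonality and the norm $\|\cdot\|$ refer in this section to the inner product $(u,v)_{T^{-1}}=(u,T^{-1}v)$, where $(\cdot,\cdot)$ is the Euclidean one. Eigenvalues are counted with multiplicity. For any symmetric $B$ we have $(u,TBv)_{T^{-1}}=(u,Bv)$, so $TB$ is symmetric in this inner product. By the spectral theorem, each of $TA$ and $T|A|$ has real eigenvalues and its own orthonormal eigenbasis. The eigenvalues of $T|A|$ are positive, since $|A|$ is SPD.

\begin{theorem}[{\cite[Theorem~2.3]{VK}}]\label{thm:main}
Let $A\in\mathbb{R}^{n\times n}$ be nonsingular, symmetric, and indefinite, with $p$ negative eigenvalues, and let $T\in\mathbb{R}^{n\times n}$ be SPD. Denote the eigenvalues of $TA$ by $\lambda_1\le\dots\le\lambda_n$ and those of $T|A|$ by $\mu_1\le\dots\le\mu_n$. Then $\lambda_p<0<\lambda_{p+1}$, and
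\begin{equation}\label{eqn:bounds}
\begin{array}{rcccll}
-\mu_{n-j+1} & \le & \lambda_j & \le & -\mu_{p-j+1}, & \quad j=1,\dots,p;\\[2pt]
\mu_{j-p} & \le & \lambda_j & \le & \mu_j, & \quad j=p+1,\dots,n.
\end{array}
\end{equation}
\end{theorem}

\begin{proof}
We claim that
\begin{equation}\label{eqn:count}
\text{if $[a,b]$ contains $k$ of the $\mu_i$, then it contains at least $k-p$ of the $\lambda_i$.}
\end{equation}
Suppose that it contains only $m<k-p$ of the $\lambda_i$. The equation $Av=|A|v$ imposes $p$ linear conditions on $v$, because $|A|-A=V(|\Lambda|-\Lambda)V^*$ has rank $p$. Since $p+m<k$, it has a solution $v\ne0$ that lies in the span of the $k$ eigenvectors of $T|A|$ with eigenvalues in $[a,b]$ and is orthogonal to the $m$ eigenvectors of $TA$ with eigenvalues in $[a,b]$. Writing $[a,b]=[c-\rho,c+\rho]$ and expanding $v$ in the two eigenbases, where only terms with $|\lambda_i-c|>\rho$ and $|\mu_i-c|\le\rho$ occur, we reach the contradiction
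\[
\rho\|v\|<\|TAv-cv\|=\|T|A|v-cv\|\le\rho\|v\|.
\]

By~\eqref{eqn:count} for $[\mu_1,\mu_n]$, at least $n-p$ of the $\lambda_i$ are positive. The matrix $-A$ has the same absolute value and $n-p$ negative eigenvalues, so likewise at least $p$ of the $\lambda_i$ are negative. Hence $\lambda_p<0<\lambda_{p+1}$.

Now let $j>p$. By~\eqref{eqn:count}, the interval $[\mu_1,\mu_j]$ contains at least $j-p$ of the $\lambda_i$. The $p$ negative ones lie to its left, so $\lambda_j\le\mu_j$. The interval $[\mu_{j-p},\mu_n]$ contains at least $(n-j+p+1)-p=n-j+1$ of the $\lambda_i$, so $\lambda_j\ge\mu_{j-p}$. This is the second line of~\eqref{eqn:bounds}. For $-A$, with index $n-j+1>n-p$, that line reads $\mu_{p-j+1}\le-\lambda_j\le\mu_{n-j+1}$, which is the first line.
\end{proof}

The proof applies without change to complex Hermitian $A$ and $T$. In particular, take a real SPD $T$ of order $2s$ and $A=iJ$, where $J$ is the standard symplectic matrix. Then $|A|=I$, $p=s$, and the eigenvalues of $TA$ are $\pm d_j$, where $d_1\le\dots\le d_s$ are the symplectic eigenvalues of $T$. We recover the bounds $\mu_j\le d_j\le\mu_{s+j}$ of~\cite{BJ}.

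For completeness, we record the two consequences that are used to assess AV preconditioners; cf.~\cite[Corollaries~2.4 and~2.5]{VK}. The first locates the whole spectrum of $TA$.

\begin{corollary}\label{cor:spectrum}
Under the assumptions of Theorem~\ref{thm:main}, let $0<\delta_0\le\delta_1$ satisfy
\[
\delta_0\,(v,T^{-1}v)\le(v,|A|v)\le\delta_1\,(v,T^{-1}v)\quad\text{for all }v\in\mathbb{R}^n.
\]
Then every eigenvalue of $TA$ satisfies $\delta_0\le|\lambda_j|\le\delta_1$.
\end{corollary}

\begin{proof}
Taking for $v$ the eigenvectors of $T|A|$ gives $\delta_0\le\mu_1$ and $\mu_n\le\delta_1$. By~\eqref{eqn:bounds}, $\mu_1\le|\lambda_j|\le\mu_n$.
\end{proof}

For the ideal choice $T=|A|^{-1}$ we may take $\delta_0=\delta_1=1$. Then $(TA)^2=I$, which is why preconditioned MINRES terminates within two steps in exact arithmetic.

The second consequence says that large clusters of eigenvalues are inherited by $TA$.

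\begin{corollary}\label{cor:cluster}
Under the assumptions of Theorem~\ref{thm:main}, let $1\le l\le r\le n$. If $r-l\ge p$, then $\lambda_{l+p},\dots,\lambda_r$ lie in $[\mu_l,\mu_r]$. If $r-l\ge n-p$, then $\lambda_{n-r+1},\dots,\lambda_{p-l+1}$ lie in $[-\mu_r,-\mu_l]$.
\end{corollary}

\begin{proof}
Apply~\eqref{eqn:bounds} to the first and the last eigenvalue of each list.
\end{proof}

Corollary~\ref{cor:cluster} is an indexed form of~\eqref{eqn:count}. In~\cite{VK} clustering is deduced from the bounds. The proof above is short because it goes in the opposite direction: clustering is the easier statement to check directly, and it already contains the bounds.

\section{Sharpness of the bounds}\label{sec:sharp}

Nothing is lost by discarding the sign of $|A|-A$. Fix $A$ as in Theorem~\ref{thm:main}, and order its eigenvalues so that $\Lambda=\operatorname{diag}(\alpha_1,\dots,\alpha_n)$ with $\alpha_1,\dots,\alpha_p<0$. Given any numbers $0<\mu_1\le\dots\le\mu_n$, consider the SPD preconditioners
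\[
T_1=V\operatorname{diag}\left(\frac{\mu_i}{|\alpha_i|}\right)V^*,
\qquad
T_2=V\operatorname{diag}\left(\frac{\mu_{n-i+1}}{|\alpha_i|}\right)V^*.
\]
Both $T_1|A|$ and $T_2|A|$ have the eigenvalues $\mu_1,\dots,\mu_n$. In increasing order, the eigenvalues of $T_1A$ and $T_2A$ are
\[
-\mu_p,\dots,-\mu_1,\ \mu_{p+1},\dots,\mu_n
\qquad\text{and}\qquad
-\mu_n,\dots,-\mu_{n-p+1},\ \mu_1,\dots,\mu_{n-p},
\]
respectively. Thus $T_1$ attains all the upper bounds in~\eqref{eqn:bounds}, and $T_2$ attains all the lower bounds.

\section{Conclusions}\label{sec:concl}

For a nonsingular symmetric indefinite $A$ and an SPD $T$, the bounds of Vecharynski and Knyazev follow from the ranks of $|A|\mp A$ and the positivity of $|A|$. One count of eigenvalues in an interval gives the inertia of $TA$ and all four families of inequalities. None of these inequalities can be improved if only $A$ and the spectrum of $T|A|$ are known.

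\end{document}
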